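# Second-Order Convergence of Parallel Minimization for Robust Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Babu, and Palomar introduced a parallel algorithm for matrix completion with outliers and proved that its limit points are stationary. We show that, under backtracking line search with parameters in an explicit range, the iterates converge to a second-order stationary point from almost every initial point. The result holds for every data matrix and every regularization weight, and the saddle points may be degenerate and non-isolated. No noise is injected, and the line search restarts at every iteration, so the step size need not settle. The proof shows that the possible step size sequences multiply too slowly to offset the instability of a saddle. For the convex robust loss, we also obtain a bound on the global optimality gap.**

***Index Terms*—Matrix completion, parallel algorithm, robust loss functions, Armijo rule, strict saddle points.**

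## I. Introduction

Low-rank data matrices are often observed only in part, and some of the observed entries may be outliers. A scalable way to recover such a matrix is to fit a product $X^TY$ of two thin factors under a robust loss. The resulting problem is nonconvex, and stationarity alone says little about the fit. For example, $X=0$, $Y=0$ is stationary whatever the data are. One would therefore like to know that the algorithm does not end at a *strict saddle*, i.e., a stationary point where the Hessian has a negative eigenvalue.

### A. Related Work

Building on [2], Zhao, Babu, and Palomar [1] proposed to update both factors simultaneously, using columnwise Newton-type steps and a line search. Their main result [1, Theorem 4] states that every limit point is stationary and is not a local maximum. Convergence of the whole sequence is now a standard consequence of analyticity [3]; see [4] for factorized trace norm problems. These results do not exclude saddles.

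Almost-everywhere avoidance of strict saddles is known for constant step sizes [5], [6], for alternating minimization [7], and for step size schedules fixed in advance [8]. For successive convex approximation, [9] adds random perturbations to the iterates. The closest work to ours is that of Muşat and Boumal [10]. They modify the Armijo rule so that, once the gradient is small, each search starts from the previously accepted step. The step size then becomes constant, and the center-stable manifold theorem applies. They explain that this argument does not reach the standard rule, whose iteration map is discontinuous. The rule in [1] is of this standard kind, and it is combined with a variable metric.

### B. Contribution

1) We prove that the algorithm of [1] with backtracking converges to a second-order stationary point from almost every initial point, with no genericity assumption on the data. If the first trial step is any number below 1 outside a countable set, this holds for both losses of [1] and every observation pattern. If the first trial step is 1, exactly as in [1], it holds for the convex loss under explicit conditions on the pattern and the line search parameters.

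2) We give a method for proving saddle avoidance when the step size keeps switching. Its core is a weighted count of the step size sequences that backtracking can produce near a saddle (Proposition 7). The method also gives a result for gradient descent with the standard Armijo rule (Remark 5).

We borrow the passage from local to global null sets from [5], [6], [10]. Comparing the number of itineraries with the expansion rate is a classical idea in hyperbolic dynamics [11], as is deriving uniform bounds from ergodic measures [12].

### C. Organization and Notation

Sections II and III recall the problem and the algorithm. Section IV states the convergence results, Section V concludes, and the Appendix completes the main proof.

The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the Euclidean (Frobenius) and nuclear norms. The positive semidefinite part of a symmetric matrix is $[\cdot]_+$. The columns of $X$ and $Y$ are $x_i$ and $y_j$. We identify $Z=[X,Y]$ with the vector $z$ that stacks its columns. "Null" and "almost every" refer to Lebesgue measure.

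## II. Problem Statement

### A. Matrix Factorization Formulation

Let $\widetilde M\in\mathbb R^{m\times n}$ be observed on an index set $\Omega$, and let $\gamma>0$. We minimize, over $X\in\mathbb R^{l\times m}$ and $Y\in\mathbb R^{l\times n}$,
$$J(Z)=\sum_{(i,j)\in\Omega}f\big(\widetilde M_{ij}-x_i^Ty_j\big)+\gamma\|Z\|^2. \tag{1}$$
A point is *second-order stationary* if $\nabla J=0$ and $\nabla^2J\succeq0$ there.

### B. Robust Loss Functions

As in [1], $f$ is one of
$$f_1(x)=\log(1+x^2/\nu),\qquad f_2(x)=\beta^{-1}\log\cosh(\beta x), \tag{2}$$
with $\nu,\beta>0$. Both are nonnegative and real analytic. The second is convex, with $|f_2'|\le1$ and $0<f_2''\le\beta$. We write $f'_{ij},f''_{ij},f'''_{ij}$ for the derivatives of $f$ at $\widetilde M_{ij}-x_i^Ty_j$. Sums over $i$ or $j$ range over observed entries.

## III. Parallel Minimization Algorithm

### A. Descent Direction Computation

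The best response of column $x_i$ is
$$\hat x_i=(2\gamma I+H_i)^{-1}\Big(H_ix_i+\sum_jf'_{ij}y_j\Big),\qquad H_i=\Big[\sum_jf''_{ij}y_jy_j^T\Big]_+, \tag{3}$$
and $\hat y_j$ is defined symmetrically. Let $D(z)$ be the block diagonal matrix formed by the blocks $2\gamma I+H_i$ and their counterparts for $Y$. The descent direction is
$$\Delta(z)=\hat z-z=-D(z)^{-1}\nabla J(z). \tag{4}$$
We have $D\succeq2\gamma I$. Moreover, $D$ is locally Lipschitz, because $[\cdot]_+$ is the projection onto a convex cone. The next lemma is a one-sided version of the classical spectral symmetry of two-block Jacobi iterations [13].

*Lemma 1:* At every point, $D^{-1}\nabla^2J$ has real eigenvalues, and they satisfy
$$\lambda_{\min}+\lambda_{\max}\le2. \tag{5}$$

*Proof:* Let $\Sigma$ be the map $[X,Y]\mapsto[X,-Y]$, which commutes with $D$. The matrix $(\nabla^2J+\Sigma\nabla^2J\Sigma)/2$ is block diagonal, and its blocks are those of $D$ without the operation $[\cdot]_+$. Hence $G=D^{-1/2}\nabla^2JD^{-1/2}$ satisfies $G+\Sigma G\Sigma\preceq2I$. Evaluating this at a top eigenvector of $G$ gives (5). ■

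### B. Step Size Computation

Fix a first trial step $\bar\alpha\in(0,1]$, a shrinkage factor $\rho\in(0,1)$, and $\tau\in(0,2\gamma)$. The step size is the first $\alpha$ among $\bar\alpha,\bar\alpha\rho,\bar\alpha\rho^2,\dots$ such that
$$J(z+\alpha\Delta(z))-J(z)\le-\tau\alpha\|\Delta(z)\|^2. \tag{6}$$
For $\bar\alpha=1$ this is the rule [1, (15)].

**Algorithm 1:** Parallel Minimization with Backtracking.

Given $z_0$, for $k=0,1,2,\dots$:

1. Compute $\Delta(z_k)$ by (3) and (4).
2. Compute $\alpha_k$ by (6).
3. Set $z_{k+1}=z_k+\alpha_k\Delta(z_k)$.

*Remark 2:* For $f_2$, the proof of Lemma 1 gives $G+\Sigma G\Sigma=2I$, so $\lambda_{\max}>2$ at every strict saddle. The step $\alpha=1$ is therefore rejected at points arbitrarily close to any strict saddle, and the local analysis cannot ignore the line search.

## IV. Convergence and Optimality

### A. Convergence Analysis

Define
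$$\kappa=2\rho-1,\qquad M_1=\sum_{(i,j)\in\Omega}|\widetilde M_{ij}|,\qquad L=2\gamma+\frac{\beta M_1}{2\gamma}.$$

*Theorem 3:* Let $\widetilde M$, $\Omega$, $l$, $\gamma$, and $\nu$ or $\beta$ be arbitrary. From every initial point, the sequence generated by Algorithm 1 converges to a stationary point of (1). From almost every initial point, the limit is second-order stationary in each of the following settings.

**(A)** $f\in\{f_1,f_2\}$, $\rho=1/2$, $0<\tau\le\gamma/20$, and $\bar\alpha\in(0,1)$ lies outside a countable set determined by the problem.

**(B)** $f=f_2$, $\bar\alpha=1$, every row and column has at least $l$ observed entries, and
$$0<\kappa\le1/100,\qquad L\kappa^2\le\tau\le\gamma\kappa. \tag{7}$$

Condition (7) can always be met, for instance by $\kappa=\min(1/100,\gamma/L)$ and $\tau=\gamma\kappa$.

*Proof:* Since $J(z_k)$ is nonincreasing and $J\ge\gamma\|z\|^2$, all iterates and trial points lie in a ball. On this ball $D$ and $\nabla^2J$ are bounded. As $\nabla J^T\Delta\le-2\gamma\|\Delta\|^2$ and $\tau<2\gamma$, the test (6) holds for all $\alpha$ below a fixed positive number. Thus $\inf_k\alpha_k>0$, and summing (6) gives $\Delta(z_k)\to0$ and $\nabla J(z_k)\to0$.

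By (4) and (6), there is $c>0$ such that
$$J(z_k)-J(z_{k+1})\ge c\,\|\nabla J(z_k)\|\,\|z_{k+1}-z_k\|,$$
and $J(z_{k+1})=J(z_k)$ forces $z_{k+1}=z_k$. For a real analytic function, every bounded sequence with these two properties converges [3, Theorem 3.2]. This proves the first assertion.

It remains to show that the initial points attracted to strict saddles form a null set. This is done in four parts in the Appendix. ■

### B. Global Optimality

Let $f=f_2$. At a stationary point, $2\gamma x_i=\sum_jf'_{ij}y_j$, and likewise for $y_j$. Since $xf_2'(x)\ge0$ and $|f_2'|\le1$,
$$2\gamma\|X\|^2=2\gamma\|Y\|^2=\sum_{(i,j)\in\Omega}f'_{ij}\,x_i^Ty_j\le M_1,\qquad\text{and hence}\qquad D\preceq LI. \tag{8}$$
Let $J_{\rm cvx}$ be the minimum of the convex function $\sum_{(i,j)\in\Omega}f_2(\widetilde M_{ij}-M_{ij})+2\gamma\|M\|_*$. By the variational formula for the nuclear norm, this is the infimum of (1) over all $Z$ and all $l$. The rank deficiency argument of [14], [15] turns Theorem 3 into a global guarantee.

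*Corollary 4:* Let $f=f_2$ in setting (A) or (B). From almost every initial point, the limit $Z$ satisfies
$$J(Z)\le\Big(1+\frac{\beta\sigma^2}{2\gamma}\Big)J_{\rm cvx},\qquad\text{where }\ \sigma^2=\lambda_{\min}(ZZ^T)\le\frac{M_1}{\gamma l}.$$
In particular, $Z$ is a global minimizer if $\operatorname{rank}Z<l$, which always holds when $l>\min(m,n)$.

*Proof:* Let $G_{ij}=f'_{ij}$ on $\Omega$ and $G_{ij}=0$ elsewhere. Put $S=2\gamma I-\begin{bmatrix}0&G\\G^T&0\end{bmatrix}$, so that stationarity reads $ZS=0$. Take a unit vector $v$ with $\|Z^Tv\|=\sigma$. For any unit vector $u$, the second derivative of $J$ along $vu^T$ is at most $u^TSu+\beta\sigma^2$. Hence $S\succeq-\beta\sigma^2I$.

The objective is a convex function of $Z^TZ$ with gradient $S/2$. For $Z'$ with any number of rows, we therefore have
$$J(Z)\le J(Z')+\tfrac12\beta\sigma^2\|Z'\|^2\le\big(1+\beta\sigma^2/(2\gamma)\big)J(Z').$$
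The bound on $\sigma^2$ follows from (8). Finally, $ZS=0$ gives $XX^T=YY^T$, so $\operatorname{rank}Z\le\min(m,n)$. ■

*Remark 5:* The avoidance proof for (A) uses only smoothness, the strict inequality $\bar\alpha(\lambda_{\min}+\lambda_{\max})<2$ for $D^{-1}\nabla^2J$ at strict saddles, and $\tau D^{-1}\preceq I/40$. Taking $D=I$ gives the following statement. Consider gradient descent on any $C^3$ function, with standard Armijo halving and Armijo constant at most $1/40$. Suppose that the Hessian eigenvalues satisfy $\bar\alpha(\lambda_{\min}+\lambda_{\max})<2$ at each strict saddle. Then, unless $\bar\alpha$ belongs to a certain countable set, only a null set of initial points is attracted to strict saddles.

*Remark 6:* Theorem 3 does not cover all values of $(\rho,\tau)$, the loss $f_1$ with $\bar\alpha=1$, or the upper bound line search of [1]. If (7) is replaced in (B) by $\rho=1/2$ and $\tau\le\gamma/20$, the proof still excludes all strict saddles except those where one of $4,8,16,\dots$ is an eigenvalue of $D^{-1}\nabla^2J$ (see Lemma 10).

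## V. Conclusion

We have strengthened the convergence guarantee of the parallel minimization algorithm from stationarity of limit points to almost-everywhere convergence to a second-order stationary point, for arbitrary data. Two facts drive the result. In a two-block update, curvature above 2 in the metric of the algorithm is matched by negative curvature. Step halving then generates too few step size sequences to cancel the resulting expansion. The corresponding question for the upper bound line search is left open.

## Appendix
## Supplement Proof of Theorem 3

Put $d(z)=\bar\alpha\Delta(z)$ and $A(z)=\bar\alpha D(z)^{-1}\nabla^2J(z)$. An orbit satisfies $z_{k+1}=z_k+a_kd_k$, where $d_k=d(z_k)$ and the *step* $a_k$ lies in $\{1,\rho,\rho^2,\dots\}$. We call $a_k=1$ a *unit step*.

Fix a strict saddle $z^*$. We use the inner product $\langle u,v\rangle=u^TD(z^*)v/\bar\alpha$ and its norm $|\cdot|$. The operators $A=A(z^*)$ and $Q=\tau D(z^*)^{-1}\succ0$ are self-adjoint. Let $-\varepsilon<0$ be the smallest eigenvalue of $A$, and let $P$ be its eigenprojector. By Lemma 1 and (8), both settings satisfy
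$$\operatorname{spec}A\subset[-\varepsilon,\,2\bar\alpha+\varepsilon],\qquad0\le\kappa\le0.01,\qquad\kappa^2I\preceq Q\preceq I/40. \tag{9}$$
Define the quadratic forms
$$t_a(v)=\tfrac a2\langle v,Av\rangle-|v|^2+\langle v,Qv\rangle.$$

Let $z$, $z'$, and a stationary point $z^\circ$ lie within a small distance $r$ of $z^*$. Let $a\in(0,1]$ and $d=d(z)$. Taylor's formula and the Lipschitz continuity of $D$ give
$$J(z+ad)-J(z)+\tau a\|d\|^2/\bar\alpha=a\big(t_a(d)+O(r)|d|^2\big), \tag{10}$$
$$d(z+ad)=(I-aA(z))d+O(|d|^2)=(I-aA)d+O(r)|d|, \tag{11}$$
$$d(z')-d(z)=-A(z^\circ)(z'-z)+O\big((|z-z^\circ|+|z'-z^\circ|)\,|z'-z|\big). \tag{12}$$
The implied constants do not depend on $r$. The step $a$ passes the test (6) exactly when (10) is nonpositive.

Choose $j_0\ge2$ such that $t_{\rho^{j_0}}$ is negative definite. For small $r$, all steps taken within distance $r$ of $z^*$ lie in $\mathcal A=\{1,\rho,\dots,\rho^{j_0}\}$. For a word $w=(a_0,\dots,a_{k-1})$ over $\mathcal A$, put
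$$A_w=\prod_j(I-a_jA),\qquad\Lambda_w=\prod_j(1+a_j\varepsilon).$$

Write $v=v^-+v^0+v^+$ according to the sign of the eigenvalues of $A$. Let $E=\{v:v^-=0\}$ and $h(v)=\langle v^+,A^{-1}v^+\rangle$, with the inverse taken on the positive spectral subspace. We have $h((I-aA)v)=h(v)-2a|v^+|^2+a^2\langle v^+,Av^+\rangle$, and therefore
$$h((I-aA)v)\le h(v)+2a\,t_a(v)+2|v^0|^2+(2+\varepsilon)|v^-|^2-2a\langle v,Qv\rangle. \tag{13}$$

**Part 1)** We count the step sequences of the linearized iteration.

Call $a\in\mathcal A$ *admissible* for $v\in E$ if $t_a(v)\le0$ and either $a=1$ or $t_{a/\rho}(v)\ge0$. For $v\ne0$, the function $a\mapsto t_a(v)$ is affine, nondecreasing, and negative at $0$. So there is exactly one admissible step, unless $t_a(v)=0$ for some $a\in\mathcal A$. We call this a *tie at level $a$*; the admissible steps are then $a$ and $\rho a$. A word is admissible for $v$ if each letter is admissible for the image of $v$ under the preceding letters.

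*Proposition 7:* Under (9), there is $N_0$ such that, for every unit vector $v\in E$,
$$\sum_{w\text{ admissible for }v,\ |w|=N_0}\frac{|A_wv|^2}{\Lambda_w}\le\frac14. \tag{14}$$

*Proof:* Let $\mathcal X$ be the compact space of sequences $(v_k,a_k)_{k\ge0}$ in which $v_k\in E$ is a unit vector, $a_k$ is admissible for $v_k$, and
$$(I-a_kA)v_k=|(I-a_kA)v_k|\,v_{k+1}.$$
Let $\mathcal S$ be the shift on $\mathcal X$. A *coin* is a map $\pi:\mathcal A\to(0,1)$. It resolves a tie at level $a$ by choosing $a$ with probability $\pi(a)$ and $\rho a$ otherwise. Let $\ell_\pi$ be minus the logarithm of the probability so assigned to $a_0$ at $v_0$; it is zero when there is no tie. Since ties are closed conditions,
$$\varphi_\pi=\ell_\pi+2\log|(I-a_0A)v_0|-\log(1+a_0\varepsilon)$$
is upper semicontinuous on $\mathcal X$, with values in $[-\infty,\infty)$.

We claim that there are a finite set $\Pi$ of coins and a constant $c>0$ such that every ergodic $\mathcal S$-invariant probability measure $\mu$ satisfies
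$$\min_{\pi\in\Pi}\int\varphi_\pi\,d\mu\le-c. \tag{15}$$
Put
$$p_a=\mu(a_0=a),\qquad\chi=\sum_ap_a\log(1+a\varepsilon),\qquad R=\int\log|(I-a_0A)v_0|\,d\mu.$$
Then $\int\varphi_\pi\,d\mu=\int\ell_\pi\,d\mu+2R-\chi$, and $\chi\ge\log(1+\rho^{j_0}\varepsilon)>0$. We may assume $R>-\infty$.

Almost surely, the set of eigenvalues on which $v_k$ has a nonzero component can only shrink with $k$. By invariance and ergodicity it is almost surely a fixed set, whose members we call *present*. Let $P_\lambda$ be the eigenprojector of a present eigenvalue $\lambda$. Then
$$\log\frac{|P_\lambda v_k|}{|P_\lambda v_0|}=\sum_{j<k}\big(\log|1-a_j\lambda|-\log|(I-a_jA)v_j|\big).$$
By Poincaré recurrence, the left side is almost surely bounded along a subsequence. Birkhoff's theorem gives
$$\sum_{a:\,p_a>0}p_a\log|1-a\lambda|=R\qquad\text{for every present }\lambda. \tag{16}$$
Also $R\le0$. If $0$ is present, this follows from (16). Otherwise, (13) shows that $h$ is nonincreasing along the unnormalized orbit.

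We use the following *weight test*. Take a present $\lambda$ and $\theta\in[0,2]$, and set $\omega_a=|1-a\lambda|^\theta/(1+a\varepsilon)$, with $0^0=1$. Suppose that $\omega_a<1$ for each step that can occur, and that $\omega_a+\omega_{\rho a}<1$ at each level where a tie can occur. At those levels choose $\pi(a)\in(\omega_a,1-\omega_{\rho a})$. Then $\ell_\pi\le-\log\omega_{a_0}-c$ for some $c>0$, and (16) gives
$$\int\varphi_\pi\,d\mu\le(2-\theta)R-c\le-c.$$
In each use below, $\pi$ and $c$ depend only on the set of present eigenvalues, for which there are finitely many possibilities.

Let $\bar\lambda=2+s$ be the largest present eigenvalue, so that $s\le\varepsilon$. A tie at level $a$, or a step $\rho a$, requires $t_a\ge0$. By (9), this implies
$$a\bar\lambda\ge1.95. \tag{17}$$
Recall that $0.5\le\rho\le0.505$.

*Case 1: $\bar\lambda>5$.* Take $\theta=0$. The inequality $\omega_a+\omega_{\rho a}<1$ is equivalent to $\rho(a\varepsilon)^2>1$, so it suffices that $as>\sqrt2$. If $a\ge\rho$, then $as>1.5$. If $a\le\rho^2$, then (17) gives $as\ge1.95-2\rho^2>1.43$. The test applies.

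*Case 2: $3.85\le\bar\lambda\le5$.* By (17), the steps lie in $\{1,\rho,\rho^2\}$, and ties have level $1$ or $\rho$. Take $\lambda=\bar\lambda$ and $\theta=0.3$. We have $s\ge1.85$, and $(0.01+x)^{0.3}/(1+x)$ decreases for $x\ge0.925$. Hence
$$\omega_1\le2.85^{-0.7}<0.485,\qquad\omega_\rho\le\frac{0.935^{0.3}}{1.925}<0.51,\qquad\omega_{\rho^2}\le\frac{0.276^{0.3}}{1.4625}<0.47.$$
The test applies.

In the remaining cases $\bar\lambda<3.85$. By (17), the steps lie in $\{1,\rho\}$, and all ties have level $1$. Put $\lambda_*=2-2\kappa^2$, and note that $\rho\lambda_*=1+\kappa-\kappa^2-\kappa^3\ge1$.

*Case 3: some $\lambda\in[1/2,\lambda_*]$ is present.* The convex function $(1-\lambda)^2+(1-\rho\lambda)^2$ is below $1$ at $\lambda=1/2$. At $\lambda_*$ it is at most $(1-2\kappa^2)^2+\kappa^2\le1$. Since $\varepsilon>0$, the test applies with $\theta=2$.

*Case 4: no eigenvalue in $[1/2,\lambda_*]$ is present.* If ties have probability zero, any coin gives $\int\varphi_\pi\,d\mu\le-\chi$. If $p_\rho=0$, a coin with $\pi(1)=(1+\varepsilon)^{-1/2}$ gives $\int\varphi_\pi\,d\mu\le-\chi/2$. Assume now that ties have positive probability and $p_\rho>0$.

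The left side of (16) is strictly decreasing on $[0,1/2)$ and strictly increasing on $(\lambda_*,\infty)$. Each interval therefore contains at most one present eigenvalue. By (9), $t_1$ is negative on eigenvectors from the first interval and positive on those from the second. Since ties occur, exactly two eigenvalues are present, namely some $\lambda_1<1/2$ and $\bar\lambda>\lambda_*$.

Along an orbit, $v_k$ is thus proportional to $e_1+\xi_ke_2$, for fixed unit eigenvectors $e_1,e_2$ belonging to $\lambda_1,\bar\lambda$. A unit step multiplies $|\xi_k|$ by $g=(1+s)/(1-\lambda_1)$. We have $g\ne1$. Indeed, $g=1$ means $\lambda_1+\bar\lambda=2$, and (16) would then give $1-\rho\lambda_1=\rho\bar\lambda-1$, i.e., $\rho=1$.

A tie occurs exactly when $\xi_k$ is a root of
$$t_1(e_1+\xi e_2)=-b_0+2b_1\xi+b_2\xi^2,\qquad b_0\ge0.725,\quad|b_1|\le0.025,\quad b_2\ge s/2.$$
Divide time into cycles, each consisting of a possibly empty run of unit steps followed by one step $\rho$. Within a cycle $|\xi_k|$ is strictly monotone, so a cycle contains at most two ties. If $s\ge0.6$, it contains at most one. In that case $g\ge1.6$, whereas the moduli of the two roots have ratio
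$$\frac{\sqrt{b_1^2+b_0b_2}+|b_1|}{\sqrt{b_1^2+b_0b_2}-|b_1|}<1.2.$$
For the fair coin, it follows that $\int\ell_\pi\,d\mu$ is at most $2p_\rho\log2$ if $s<0.6$, and at most $p_\rho\log2$ otherwise.

Now use the weights with $\lambda=\bar\lambda$ and $\theta=1$. Since $\omega_1\le1$, (16) gives $\chi-R\ge p_\rho\log(1/\omega_\rho)$. Here $\omega_\rho=(\kappa+\rho s)/(1+\rho\varepsilon)$ is at most $0.241$ if $s<0.6$, and at most $0.489$ if $0.6\le s<1.85$. In both ranges, $\int\ell_\pi\,d\mu\le0.98(\chi-R)$. Hence $\int\varphi_\pi\,d\mu\le-0.02\chi$, and (15) is proved.

To deduce (14), choose $N$ with $Nc\ge\log|\Pi|+2$, and define the upper semicontinuous function
$$F=\log|\Pi|+\min_{\pi\in\Pi}\sum_{k<N}\varphi_\pi\circ\mathcal S^k.$$
If $\mu'$ is ergodic for $\mathcal S^N$, then $N^{-1}\sum_{k<N}\mathcal S^k_*\mu'$ is ergodic for $\mathcal S$. So (15) gives $\int F\,d\mu'\le-2$. By ergodic decomposition, this holds for every $\mathcal S^N$-invariant probability measure. Consequently, for some $j\ge2$,
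$$\sum_{i<j}F\circ\mathcal S^{iN}\le-j\qquad\text{on }\mathcal X. \tag{18}$$
Otherwise, a weak limit of empirical measures along violating orbits would be an invariant measure with $\int F\,d\mu'\ge-1$.

Fix $v$ and generate a random admissible word of length $N_0=jN$, using an independent, uniformly chosen coin from $\Pi$ on each block of $N$ letters. An admissible word $w$ with $A_wv\ne0$ extends to a point of $\mathcal X$. Its probability $\Pr(w)$ is at least the product over the blocks of $|\Pi|^{-1}\max_\pi\exp(-\sum\ell_\pi)$. Thus (18) gives $|A_wv|^2/\Lambda_w\le e^{-j}\Pr(w)$. Summing over $w$ proves (14). ■

**Part 2)** We transfer the count to the nonlinear iteration. Call a point *$r$-trapped* if its whole orbit stays within distance $r$ of $z^*$.

*Lemma 8:* (i) For each $\eta>0$ and all sufficiently small $r$, every $r$-trapped point satisfies $|d^-|\le\eta|d|$.

(ii) There is $C_1$ such that the following holds for all small $r$. If $z$ and $z'$ are $r$-trapped and $\delta=z'-z$ satisfies $|\delta|\le2|P\delta|$, then $|\delta|\le C_1|d(z)|^2$.

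*Proof:* Choose $b>0$ with $a|\lambda|\ge4b$ for all $a\in\mathcal A$ and all negative eigenvalues $\lambda$. Along a trapped orbit, put $W_k=h(d_k)+(2/b)|d_k^0|^2$. By (10), (11), and (13),
$$W_{k+1}\le(1+b)W_k+(2+\varepsilon)|d_k^-|^2+O(r)|d_k|^2,$$
$$|d_{k+1}^-|^2\ge(1+4b)|d_k^-|^2-O(r)|d_k|^2.$$
Fix $0<\eta'\le b/(2+\varepsilon)$, and suppose that $d_k\ne0$ and $|d_k^-|^2\ge\eta'W_k$. Then $|d_k|^2\le C_{\eta'}|d_k^-|^2$, so for small $r$,
$$\eta'W_{k+1}\le(1+3b)|d_k^-|^2\le|d_{k+1}^-|^2.$$
By induction $|d_k^-|$ is unbounded, which is impossible. Hence $|d_k^-|^2\le\eta'W_k$ for all $k$, and (i) follows. It also follows that $W_k$ is comparable to $|d_k|^2$ and that $W_{k+1}\le(1+3b)W_k$.

For $z$ near $z^*$, let $P(z)$ be the spectral projector of $A(z)$ for the eigenvalues near $-\varepsilon$. By the contour integral formula, $P(z)$ is Lipschitz. It commutes with $A(z)$, and $(A(z)+\varepsilon I)P(z)=O(r)$. Put $\psi(z)=P(z)d(z)$. The first equality in (11) gives, for small $r$,
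$$|\psi(z_{k+1})|\ge(1+3.5b)|\psi(z_k)|-C|d_k|^2.$$
Since $\psi(z_k)$ is bounded, iterating this inequality yields
$$|\psi(z_0)|\le C\sum_{k\ge0}(1+3.5b)^{-k-1}|d_k|^2\le C'|d_0|^2$$
at every trapped point $z_0$.

By (12), $\psi(z')-\psi(z)=\varepsilon P\delta+O(r)|\delta|$. Under the hypothesis of (ii), we obtain $|\delta|\le C''(|d(z)|^2+|d(z')|^2)$. Finally, $|d(z')|^2\le2|d(z)|^2+O(r)|\delta|$, which proves (ii). ■

Fix a unit vector $e$ in the range of $P$. For two orbits, write $\delta_k=z_k'-z_k$. We say that a set $K$ has the *cone property* if
$$|\delta_k|\le2|P\delta_k| \tag{19}$$
whenever $z_0,z_0'\in K$, $\delta_0\in\mathbb Re$, and the first $k$ steps of the two orbits agree.

*Proposition 9:* For all small $r$, every Borel set $K$ of $r$-trapped points with the cone property is null.

*Proof:* Fix a line parallel to $e$. For a word $w$ of length $k$, let $K_w$ be the set of points of $K$ on this line whose first $k$ steps form $w$. Put $U_w=\sup_{K_w}|d_k|^2$, with $U_w=0$ if $K_w$ is empty. We claim that for small $r$, uniformly in $K$, the line, and $w$,
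$$\sum_{|u|=N_0}U_{wu}/\Lambda_u\le U_w/2. \tag{20}$$

Suppose that (20) fails along a sequence with $r\to0$. Then $U_w>0$, so we can choose a point of $K_w$ with $d_k\ne0$. By Lemma 8(ii), every other point of $K_w$ satisfies
$$|d_k'-d_k|=O(|d_k|^2)=O(r)|d_k|.$$
Pass to a subsequence on which $d_k/|d_k|\to v$ and the set of words $u$ with $K_{wu}\ne\emptyset$ is constant. By Lemma 8(i), $v\in E$.

For each such $u$, (11) shows that the next $N_0$ directions, divided by $|d_k|$, converge uniformly on $K_{wu}$ to the successive images of $v$ under $u$. Passing to the limit in (10), for both accepted and rejected steps, shows that $u$ is admissible for $v$. Moreover, $U_{wu}/U_w\to|A_uv|^2$. This contradicts (14), so (20) holds.

By (20), $\sum_{|w|=jN_0}U_w/\Lambda_w=O(2^{-j})$. For two points of $K_w$, (12) and (19) give
$$|P\delta_k|\ge(1-Cr)^k\Lambda_w|\delta_0|,$$
while Lemma 8(ii) gives $|\delta_k|\le C_1U_w$. If $r$ is so small that $(1-Cr)^{N_0}\ge2/3$, then
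$$\sum_{|w|=jN_0}\operatorname{diam}K_w=O\big((3/4)^j\big).$$
Thus $K$ meets each line parallel to $e$ in a set of length zero. Fubini's theorem completes the proof. ■

**Part 3)** We place the tail of every orbit attracted to a strict saddle in a null set.

When $\bar\alpha=1$, a unit step expands the eigenvalues $-\varepsilon$ and $2+\varepsilon$ equally, so the cone property is not automatic. The next lemma addresses this difficulty.

*Lemma 10:* In setting (B), every orbit converging to a strict saddle $z_\infty$ is of one of the following types.

- (I) Its runs of unit steps have length at most some $B$.
- (II) $\sum_k\|z_k-z_\infty\|<\infty$.
- (III) Its steps eventually lie in $\{1,\rho\}$, and there is $B$ such that, for every $N$, all sufficiently late blocks of $N$ steps contain at most $B$ steps $\rho$.

*Proof:* Take $z^*=z_\infty$. If some $d_k$ vanishes, then (II) holds, so assume otherwise. The $O(r)$ terms in (10) and (11) are now $o(1)$, and Lemma 8(i) gives $d_k^-=o(|d_k|)$.

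Put $c_k=|d_k^0|$, $h_k=h(d_k)$, and $\zeta_k=c_k^2/h_k\in[0,\infty]$. By (11), (13), and $Q\succ0$, there is $\eta\in(0,1)$ such that, for large $k$,
$$h_{k+1}\le(1-\eta)h_k+2c_k^2,\qquad c_{k+1}=c_k+o(|d_k|).$$
In particular, $\zeta_k\le\eta/4$ implies $h_{k+1}\le(1-\eta/2)h_k$. If $\zeta_k\to0$, then $|d_k|$ decays geometrically and (II) holds.

Suppose instead that $\limsup\zeta_k>0$. For large $k$, the inequality $\zeta_k>\eta/4$ implies $\zeta_{k+1}\ge\zeta^\circ$ for a fixed $\zeta^\circ>0$, because $c_k$ is then comparable to $|d_k|$. Fix $0<\zeta_*<\min(\zeta^\circ,\eta/4,\limsup\zeta_k)$. When $\zeta_*\le\zeta_k\le\eta/4$, we have $c_{k+1}/c_k=1+o(1)$, and so $\zeta_{k+1}\ge\zeta_k$ for large $k$. Hence $\zeta_k\ge\zeta_*$ eventually.

The vectors $u_k=d_k/c_k$ are therefore eventually defined and bounded, with
$$|u_k^0|=1,\qquad u_{k+1}=(I-a_kA)u_k+o(1).$$
Their components on negative eigenvalues tend to zero. So do those on eigenvalues in $(0,2)$, which every step contracts. Let $p_k$ be the norm of the component on the eigenvalue $2$, and let $q_k$ be the norm of the component on eigenvalues above $2$. For $a\in\{1,\rho\}$,
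$$t_a(u_k)\le-1-(1-a)p_k^2+(1+p_k^2)/40+O(q_k^2)+o(1).$$
So there is $q^\circ>0$ with the following property for large $k$: if $q_k\le q^\circ$, then $a_k\in\{1,\rho\}$, and $a_k=\rho$ requires $p_k\ge1$.

A unit step changes $p_k$ by $o(1)$, whereas a step $\rho$ replaces it by $\kappa p_k+o(1)$. Since $p_k$ is bounded, there is $B$ such that, for every $N$, each sufficiently late block of at most $N$ steps on which $q_k\le q^\circ$ contains at most $B$ steps $\rho$. If $q_k\le q^\circ$ eventually, this gives (III).

Suppose finally that $q_k>q^\circ$ infinitely often. We claim that there is $q'>0$ such that, for large $k$, $q_k>q^\circ$ implies $q_{k+1}\ge q'$. If not, a subsequential limit gives $u\in E$ and an admissible step $a$ such that the component of $u$ on eigenvalues above $2$ is nonzero and is annihilated by $I-aA$. The largest eigenvalue occurring in $u$ is then $1/a>2$. Since (7) gives $Q\preceq(\kappa/2)I$, admissibility yields
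$$0\le t_{a/\rho}(u)\le\Big(\frac1{1+\kappa}-1+\frac\kappa2\Big)|u|^2<0,$$
a contradiction. (This is the only use of (7) beyond (9). For $\rho=1/2$, the claim holds whenever none of $4,8,16,\dots$ is an eigenvalue, which justifies Remark 6.)

On eigenvalues above $2$, a unit step multiplies norms by at least some $g_1>1$, and a step $\rho$ by at least some $g_2\in(0,1)$. Choose $N>B$ with $g_2^Bg_1^{N-B}q'>2q^\circ$. A late excursion of $q_k$ into $[0,q^\circ]$ starts at a value of at least $q'$. It therefore ends within $N$ steps and stays above $g_2^Bq'/2$. Thus $\liminf q_k>0$, and each unit step multiplies $q_k$ by at least $g_1-o(1)$. Since $q_k$ is bounded, (I) holds. ■

We now return to an arbitrary strict saddle $z^*$. The limit $z_\infty$ of a trapped orbit need not equal $z^*$.

*Lemma 11:* Given $z^*$ and $B$, there are $N$ and $r>0$ such that the $r$-trapped points satisfying any one of the following conditions form a null set.

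1) Either $\bar\alpha<1$, or all runs of unit steps have length at most $B$.
2) $\sum_k|z_k-z_\infty|\le r$, and the smallest eigenvalue of $A(z_\infty)$ has multiplicity $\operatorname{rank}P$.
3) All steps lie in $\{1,\rho\}$, and every block of $N$ steps contains at most $B$ steps $\rho$.

*Proof:* The iteration map is Borel, so these sets are Borel. We treat them in turn.

*Case 1:* Let $\theta_a$ be the norm of $I-aA$ on $\ker P$, divided by $1+a\varepsilon$. By (9), $\theta_a\le1$, with strict inequality unless $a=\bar\alpha=1$. Consider two orbits with common steps and $0\ne\delta_0\in\mathbb Re$, and put $\xi_k=|(I-P)\delta_k|/|P\delta_k|$. Then $\xi_0=0$. As long as $\xi_k\le1$, (12) gives
$$\xi_{k+1}\le\theta_{a_k}\xi_k+O(r).$$
Among any $B+1$ consecutive factors $\theta_{a_k}$, at least one is below a fixed number less than $1$. Hence $\xi_k=O((B+1)r)\le1$ for small $r$. The cone property holds, and Proposition 9 applies.

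*Case 2:* Let $z_\infty$ be the limit of the first of the two orbits, and let $-\varepsilon_\infty$ be the smallest eigenvalue of $A(z_\infty)$. For small $r$, the multiplicity condition makes $P(z_\infty)$ the eigenprojector of $-\varepsilon_\infty$. By Lemma 1, $I-aA(z_\infty)$ has norm $1+a\varepsilon_\infty$ in the inner product defined by $D(z_\infty)/\bar\alpha$.

Define $\xi_k$ as before, but with this projector and this inner product. They differ from those at $z^*$ by $O(r)$. Hence $\xi_0=O(r)$, and $\xi_k\le1$ implies (19). In that case Lemma 8(ii) gives $|\delta_k|=O(|z_k-z_\infty|)$, and (12) with $z^\circ=z_\infty$ gives
$$\xi_{k+1}\le\xi_k+O(|z_k-z_\infty|).$$
By induction $\xi_k=O(r)\le1$, and Proposition 9 applies.

*Case 3:* Let $V$ be the sum of the eigenspaces with $|1-\lambda|=1+\varepsilon$. Since $\rho(2+\varepsilon)>1$, the operator $I-\rho A$ is invertible on $V$. Thus there are $c,\theta\in(0,1)$, independent of $N$, with the following property. For each permitted word $w$ of length $N>B$, the operator $A_w$ expands $V$ by at least $\Gamma=c^B(1+\varepsilon)^N$, and its norm on $V^\perp$ is at most $\theta^{N-B}(1+\varepsilon)^N$.

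Choose $N$ so that the latter bound is at most $\Gamma/4$ and $\Gamma\ge4(N+1)^B$. For small $r$, (12) shows that each common block of $N$ steps preserves the cone $|\delta_{V^\perp}|\le|\delta_V|$ and multiplies $|\delta_V|$ by at least $\Gamma/2$ on that cone. There are at most $(N+1)^B$ permitted words of length $N$. On a line parallel to $e$, our set is therefore covered by $(N+1)^{Bj}$ sets of diameter at most $2r(\Gamma/2)^{-j}$. The sum of these diameters tends to zero, and Fubini's theorem applies. ■

**Part 4)** We pull these null sets back to the initial point. Let $\Phi_\alpha(z)=z+\alpha\Delta(z)$.

*Lemma 12:* Preimages of null sets under $\Phi_\alpha$ are null in each of the following cases:

- (i) for all but countably many $\alpha>0$;
- (ii) for all $\alpha\in(0,1]$, if $f=f_2$ and every row and column has at least $l$ observed entries.

*Proof:* The map $\Phi_\alpha$ is locally Lipschitz. By the area formula, it suffices to show that its Jacobian determinant is nonzero almost everywhere.

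(i) We adapt an argument from [10]. At each point where $\Delta$ is differentiable, the determinant vanishes for at most $l(m+n)$ values of $\alpha$. Within any ball, the measures of the zero sets for distinct $\alpha$ therefore have a finite sum. Only countably many of them can be positive.

(ii) Since $f_2$ is convex, $[\cdot]_+$ can be omitted from (3), and $\Phi_\alpha$ is analytic. We need only show that the determinant is not identically zero. Write $\Delta x_i=\hat x_i-x_i$, and let dots denote differentials. Differentiating (3) gives
$$\begin{aligned}(2\gamma I+H_i)\dot{\hat x}_i=\sum_j\Big\{&\big[f'''_{ij}\,(\Delta x_i^Ty_j)(\dot x_i^Ty_j+x_i^T\dot y_j)-f''_{ij}\,\hat x_i^T\dot y_j\big]y_j\\&+\big[f'_{ij}-f''_{ij}\,\Delta x_i^Ty_j\big]\dot y_j\Big\},\end{aligned} \tag{21}$$
and symmetrically for $\hat y_j$. With $g_{ij}=f'_{ij}$, we have
$$f''_{ij}=\beta(1-g_{ij}^2),\qquad f'''_{ij}=-2\beta^2g_{ij}(1-g_{ij}^2).$$
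The determinant is thus a rational function of $(Z,g)$.

Each $g_{ij}$ is a Möbius function of $\exp(2\beta x_i^Ty_j)$. These exponentials are algebraically independent over the polynomials in $Z$. Indeed, along a generic ray $tZ$, distinct monomials in them grow like $e^{ct^2}$ with distinct $c$, so one term dominates in any proposed relation. It therefore suffices to find one complex point $(Z,g)$, with $g$ chosen freely, at which the rational function is defined and nonzero.

Take $g_{ij}=\sqrt{-1}$ for all $(i,j)$. Then $f''=2\beta$, $f'''\ne0$, and $f'f'''=(f'')^2$. Put
$$\bar x_i=(1,i,\dots,i^{l-1})^T,\qquad\bar y_j=(1,j,\dots,j^{l-1})^T.$$
Set $x_i=t^4\bar x_i$, $y_j=t^{-1}\bar y_j$, $\dot x_i=t^4\xi_i$, and $\dot y_j=t^{-1}\zeta_j$, and let $t\to\infty$.

By the assumption on $\Omega$, the matrix $S_j=\sum_i\bar x_i\bar x_i^T$ is positive definite. Its first column is $\sum_i\bar x_i$. Hence
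$$\Delta y_j=(2\gamma I+f''t^8S_j)^{-1}\Big(f'\sum_ix_i-2\gamma y_j\Big)=t^{-4}\Big(\frac{f'}{f''}(1,0,\dots,0)^T+O(t^{-5})\Big).$$
In particular, $\Delta y_j^Tx_i=f'/f''+O(t^{-5})$. The right side of the $y$-version of (21) is then $f''t^7S_j\zeta_j+O(t^4)$, so
$$\dot{\hat y}_j=t^{-1}\big(\zeta_j+o(1)\big).$$
On the other side, $H_i=O(t^{-2})$, $\hat x_i=O(t^2)$, and $\Delta x_i^Ty_j=-t^3\bar x_i^T\bar y_j+O(t)$. Thus (21) gives
$$\dot{\hat x}_i=-\frac{f'''t^5}{2\gamma}\Big(\sum_j(\bar x_i^T\bar y_j)(\bar y_j^T\xi_i+\bar x_i^T\zeta_j)\,\bar y_j+o(1)\Big).$$

Multiply the $X$-rows of the differential of $\Phi_\alpha=(1-\alpha)z+\alpha\hat z$ by $t^{-5}$, and the $Y$-rows by $t$. As a map of $(\xi,\zeta)$, the result converges to a block triangular matrix. Its diagonal blocks are identities and nonzero multiples of $\sum_j(\bar x_i^T\bar y_j)\bar y_j\bar y_j^T\succ0$. The determinant is therefore nonzero for large $t$. ■

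We can now finish the proof of Theorem 3. In setting (A), exclude the countably many $\bar\alpha$ for which some $\bar\alpha\rho^j$ is exceptional in Lemma 12(i). In both settings, all the maps $\Phi_{\bar\alpha\rho^j}$ then pull null sets back to null sets.

For each pair of positive integers $(B,p)$, consider the strict saddles at which the smallest eigenvalue of $A(\cdot)$ has multiplicity $p$. By Lindelöf's lemma, they are covered by countably many open balls centered at such saddles, with the radii supplied by Lemma 11 for this $B$. Let $\mathcal N$ be the union, over all $(B,p)$, of the corresponding null sets. Then $\mathcal N$ is null.

Suppose that an orbit converges to a strict saddle $z_\infty$, and let $p$ be the multiplicity there. In setting (A), take $B=1$. In setting (B), take $B$ from Lemma 10, with $B=1$ for type (II). The point $z_\infty$ lies in one of the balls for $(B,p)$, so all late iterates are trapped in that ball. In setting (A), they satisfy condition 1) of Lemma 11. In setting (B), sufficiently late iterates satisfy condition 1), 2), or 3), according to the type of the orbit. In every case, some $z_k$ lies in $\mathcal N$.

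Hence $z_0$ lies in the preimage of $\mathcal N$ under one of the countably many finite compositions of the maps $\Phi_{\bar\alpha\rho^j}$. The union of these preimages is null, which proves Theorem 3. ■
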